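# When Does a Complexity Profile Force XOR? A Dichotomy for Binary Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the Kolmogorov complexities of all subtuples of a tuple of strings equal, up to $\varepsilon$, the ranks in a fixed binary matroid multiplied by $n$. We determine for which matroids this forces the strings to be close, in information distance, to bitwise XORs of independent $n$-bit strings. If every connected component of the simplified matroid is a single element or is 3-connected and non-regular, the distance is $O(\varepsilon+\log n)$. For every other binary matroid it can be $\Omega(n)$, even when $\varepsilon=O(\log n)$. The strings are not assumed to be stochastic.

## 1. Introduction

The *complexity profile* of a tuple of strings lists the Kolmogorov complexities of its subtuples. As a rule, it says little about how the strings are made. Gács and Körner [5] found that even the mutual information of a pair need not be carried by any string. Romashchenko [15, 16] described two exceptions. A dense cluster in the information distance of [3] has a common core, and so does a triple whose conditional mutual informations are negligible. In both cases numbers force a structure, namely that of overlapping sets.

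We ask when numbers force an algebraic operation. Take independent random $n$-bit strings $a,b,c$ and form
$$a,\quad b,\quad c,\quad a\oplus b,\quad a\oplus c,\quad b\oplus c,\quad a\oplus b\oplus c .$$
We show that any seven strings with this profile have this form, up to logarithmic information distance. The same holds for the seven coordinates of the Hamming code, although any three of them are independent. The claim fails if one string is removed, and it fails for two such tuples glued along one string. Our main result explains these examples by settling the question for every binary matroid.

For random variables with *exactly* the above seven-point profile, the structure was determined by Matúš [11]. Approximate statements are more delicate. Gowers and Long [7] proved that a partly associative operation is close to a metric group, and Green [8] proved that it need not agree substantially with any true group operation. The polynomial Freiman–Ruzsa theorem [6] has errors of the order we need, but it starts from a given vector space. Its entropic method is also used in [21], for a different problem in which a group must first be recovered. Yashfe [20] developed projective geometry for limits of entropy profiles. His construction adds points to a configuration, but does not give coordinates to the values of the variables.

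**Notation and standard properties of Kolmogorov complexity.** We write $\mathrm C$ for plain complexity, $\mathrm C'$ for complexity with the halting oracle, and $\mathrm{dist}(x,y)=\max\{\mathrm C(x|y),\mathrm C(y|x)\}$. All strings have complexity $O(n)$, where $n\ge2$.

A quantity is *small* if it is $O(\varepsilon+\log n)$, and $\approx$ means equality up to a small term. A string is *simple* if its complexity is small. We write $y\preceq x$ if $\mathrm C(y|x)$ is small, and $x\sim y$ if $\mathrm{dist}(x,y)$ is small. Strings are *independent* if their joint complexity is $\approx$ the sum of their complexities. By the chain rule, $y\preceq x$ and $\mathrm C(y)\approx \mathrm C(x)$ imply $y\sim x$. We also use the standard rule
$$y\preceq(a,c),\quad y\preceq(b,c),\quad \mathrm I(a:b\,|\,c)\approx0\quad\Longrightarrow\quad y\preceq c. \tag{1}$$

The *triple theorem* [16, Theorem 2] states that if $\mathrm I(x:y|z)$, $\mathrm I(x:z|y)$ and $\mathrm I(y:z|x)$ are small, then some $w$ satisfies $w\preceq x$, $w\preceq y$, $w\preceq z$ and $\mathrm C(w)\approx \mathrm I(x:y)$.

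## 2. Profiles of binary matroids

A *binary matroid* $M$ is given by a finite family of vectors $v_e$ spanning $\mathbb F_2^r$. We recall some terminology from [13].

- A *cycle* is a set of elements with zero sum. A *circuit* is a minimal nonempty cycle.
- The *simplification* of $M$ omits zero vectors and repetitions.
- $M$ is *connected* if any two elements lie on a circuit. A connected $M$ is *3-connected* if it cannot be split into two parts, each with at least two elements, whose spans meet in dimension one.
- $M$ is *regular* if its rank function can be obtained from vectors over every field.
- $M\setminus e$ omits $e$, and $M/e$ also reduces the other vectors modulo $v_e$. Repeating these operations gives *minors*.

The *Fano plane* $F_7$ consists of the nonzero vectors $u\in\mathbb F_2^3$. Its dual $F_7^*$, the matroid of the Hamming code, consists of the seven vectors $(u,1)$ with $u\ne0$.

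**Definition 1.** A tuple $(x_e)$ is an *$(n,\varepsilon)$-realization* of $M$ if $|\mathrm C(x_S)-n\,\mathrm{rk}\,S|\le\varepsilon$ for every nonempty set $S$ of elements. It is *$D$-linear* if some linear map $L:\mathbb F_2^r\to\{0,1\}^n$ satisfies $\mathrm{dist}(x_e,L(v_e))\le D$ for all $e$. We call the strings $L(v_e)$ *labels*.

Call $L$ *random* if $\mathrm C(L)\approx rn$. Every random $L$ gives a realization, and (1) shows that for subspaces $U,U'$,
$$y\preceq L|_U,\quad y\preceq L|_{U'}\quad\Longrightarrow\quad y\preceq L|_{U\cap U'}. \tag{2}$$

There are two natural ways to look for other realizations. We may change the field, or we may glue two linear realizations by a nonlinear bijection.

**Main Result** (informal version). *The profile of a binary matroid forces XOR unless one of these two constructions applies to a nontrivial component.*

**Theorem 1** (main result, the formal version). *Let $M$ be a binary matroid. The constants below depend on $M$.*

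*(a) Suppose that every connected component of the simplification of $M$ is a single element or is 3-connected and not regular. Then every $(n,\varepsilon)$-realization of $M$ is $O(\varepsilon+\log n)$-linear.*

*(b) Otherwise there is $c>0$ such that, for all large $n$, some $(n,O(\log n))$-realization of $M$ is not $cn$-linear.*

*Proof of (b).* It suffices to treat one offending component of the simplification. The other elements can be realized by copies, empty strings and an independent linear tuple. In each construction below, suppose that a map $\Lambda$ makes the realization $D$-linear, where $D\le n$. Let "small" mean $O(D+\log n)$. Then $\Lambda$ is random.

*The component is regular.* Represent it over $\mathbb F_3$ and apply an incompressible linear map into $\mathbb F_3^m$, where $m=\lfloor n/\log 3\rfloor$. Choose a circuit, and adjust signs so that its strings sum to zero. For two of its elements $f,g$, the string $x_f+x_g$ can be computed from $x_f,x_g$ and also from the rest of the circuit. So $x_f+x_g\sim\Lambda(v_f+v_g)$ by (2).

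Let $\Gamma\subseteq\mathbb F_3^m\times\mathbb F_2^n$ consist of the pairs whose information distance is below a suitable small bound. For some $K=2^{O(D+\log n)}$, both projections of $\Gamma$ are at most $K$-to-one. The pairs $(p,q)$ with $p,q,p+q\in\Gamma$ are enumerable, and one of them has complexity $\approx2n$. Hence we may assume that there are at least $4^n/K$ of them.

The Balog–Szemerédi–Gowers and Plünnecke theorems [18] now give $A\subseteq\Gamma$ with $|A|\ge2^nK^{-O(1)}$ and $|A+A+A+A+A|\le K^{O(1)}|A|$. But $2p+3q$ determines the first coordinate of $p$ and the second coordinate of $q$. So this sumset has at least $|A|^2/K^2$ elements, and $D=\Omega(n)$.

*The component is not 3-connected.* Split it into parts with spans $U_1,U_2$, where $U_1\cap U_2=\langle w\rangle$. In part $i$ choose a vector $u_i\ne w$. A circuit through $u_1,u_2$ meets part $i$ in an independent set $P_i$ with sum $w$.

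Let $\pi$ be inversion in the field $\mathbb F_{2^n}$, with $\pi(0)=0$. Take an incompressible pair of linear maps $L_i:U_i\to\{0,1\}^n$ subject to $L_2(w)=\pi(L_1(w))$. As this pair varies, every subtuple $x_S$ takes $2^{n\,\mathrm{rk}\,S}$ values equally often. So we obtain a realization.

Put $a=L_1(u_1)$, $b=L_2(u_2)$ and $s=L_1(w)$. Rule (2) for the spans of $P_1,P_2$ gives $s\preceq\Lambda(w)$. Applied to $\langle u_i,w\rangle$ and the span of $P_i\setminus\{u_i\}$, it then gives
$$a\oplus s\preceq\Lambda(u_1+w),\qquad b\oplus\pi(s)\preceq\Lambda(u_2+w).$$
Given the $n$-bit string $\Lambda(u_1+u_2)$, both $(a,b)$ and $(a\oplus s,b\oplus\pi(s))$ therefore have complexity at most $n+O(D+\log n)$.

These two points are adjacent in the Cayley graph with generators $(s,\pi(s))$. Two distinct vertices of this graph have at most four common neighbours, so $N$ vertices span $O(N^{3/2})$ edges. Counting edges as in [4], we get
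$$3n\approx \mathrm C(a,b,s)\le n+\tfrac32n+O(D+\log n).$$
Again $D=\Omega(n)$. ∎

Part (a) needs a statement about Shannon entropy, which we prove in Sections 4 and 5.

**Theorem 2.** *Let $(X_v)_{v\in F_7}$ be finite-valued random variables with $|H(X_S)-n\,\mathrm{rk}\,S|\le\varepsilon$ for all $S$. Then there are injective maps $\psi_v$ from their alphabets into a vector space over $\mathbb F_2$ such that $v\mapsto\psi_v(X_v)$ is linear with probability at least $2^{-O(\varepsilon+1)}$. The implied constant is absolute.*

## 3. Rigidity for individual strings

We assume $\varepsilon\le n$, since otherwise part (a) is trivial. Call $M$ *rigid* if the conclusion of (a) holds for it, uniformly, with any fixed string added to all conditions. All arguments of this section relativize in this way.

There are two obstacles. An individual tuple need not be typical in any simple set, so Theorem 2 does not apply to it directly. Also, a matroid may contain $F_7$ only after contraction, that is, relative to some of the strings.

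We use a variant of the clones of [16]. Given tuples $y,z$, consider all $y'$ such that $(y',z)$ obeys the same upper bounds as $(y,z)$ on the complexities and conditional complexities of subtuples. We also require that $n$-bit components keep their length and their XOR identities. This set is enumerable from $z$ and $O(\log n)$ bits, so it has at least $2^{\mathrm C(y|z)-O(\log n)}$ elements. One of them satisfies
$$\mathrm C'(y'\mid\text{all strings chosen so far})\ge \mathrm C(y|z)-O(\log n).$$
We call it a *clone of $y$ over $z$*. By the chain rule, $(y',z)$ has the profile of $(y,z)$ up to $O(\log n)$.

**Lemma 1** (Replacing a condition by a simple one). *Let $R$ be a relation enumerable from $O(\log n)$ bits. If $R(y,t)$ holds and $\mathrm C'(y|t)\approx \mathrm C(y)$, then $R(y,t^*)$ holds for some simple $t^*$.*

*Proof.* Let $a=\mathrm C(y)$ and $b=\mathrm C(t)$. As $y$ and $t$ are independent, $y$ has at least $2^j$ partners in $R$ of complexity at most $b$, where $b-j$ is small. Enumerate all strings of complexity at most $a$ that have $2^j$ such partners.

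The halting oracle knows when this enumeration ends. So at least $2^i-1$ strings come after $y$, where $a-i$ is small. Rounding the position of $y$ up to a multiple of $2^i$ gives a simple description of a moment by which $y$ has appeared.

At that moment every listed string has $2^j$ known partners among fewer than $2^{b+1}$ strings. The greedy algorithm finds $O(n2^{b-j})$ strings that include a partner of each listed string. All of them are simple. ∎

**Lemma 2** (Separation of variables). *Let $t,q_0,q_1,q_2$ be independent, with $\mathrm C'(q_1,q_2|t)\approx \mathrm C(q_1,q_2)$. Let $\mu_0,\mu_1,\mu_2\in\{0,1\}^n$ satisfy $\mu_i\preceq(q_i,t)$ and $\mu_i\oplus\mu_j\preceq(q_i,q_j)$. Then $\mu_0=\lambda\oplus s$ with $\lambda\preceq q_0$ and $s\preceq t$.*

*Proof.* Apply Lemma 1 to $y=(q_1,q_2,\mu_1\oplus\mu_2)$. The relation says that the last component is the XOR of two strings of small complexity given $(q_1,t)$ and $(q_2,t)$ respectively. We get $\lambda_i\preceq q_i$ with $\lambda_1\oplus\lambda_2=\mu_1\oplus\mu_2$.

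Put $s=\lambda_1\oplus\mu_1=\lambda_2\oplus\mu_2$. For $i=1,2$ we have $s\preceq(q_i,t)$ and $\mu_0\oplus s=(\mu_0\oplus\mu_i)\oplus\lambda_i\preceq(q_0,q_i)$. Apply (1) to both. ∎

**Lemma 3** (One line suffices). *Let $(x_v)$ realize all nonzero vectors of $\mathbb F_2^k$, where $k\ge3$ is fixed. Suppose that $x_a,x_b\in\{0,1\}^n$ and $x_{a+b}=x_a\oplus x_b$ for some $a\ne b$. Then there is a linear $L$ with $L(a)=x_a$, $L(b)=x_b$ and $L(v)\sim x_v$ for all $v$.*

*Proof.* Let $\ell=\langle a,b\rangle$ and $c\notin\ell$. Let $x^0$ be the subtuple on $\langle a,b,c\rangle$, and take two successive clones $x^1,x^2$ of it over the line $\{b,c,b+c\}$. Put $q_i=x^i_{a+c}$ and $\mu_i=x^i_a$. The strings $x_c,x_{b+c},q_0,q_1,q_2$ are independent. The string
$$\mu_i\oplus\mu_j=x^i_{a+b}\oplus x^j_{a+b}$$
is simple given $(q_i,q_j,x_c)$ and given $(q_i,q_j,x_{b+c})$. By (1), it is simple given $(q_i,q_j)$. Lemma 2 yields $s\preceq x_c$ with $s\oplus x_a\preceq x_{a+c}$. Put $L(c)=s$, and do this for each $c$ in a basis of a complement of $\ell$.

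Call $v$ *labelled* if $L(v)\preceq x_v$. By (1), $v$ is labelled if two different lines through it have their other points labelled. Since $c$, $a+c$ and the points of $\ell$ are labelled, so is all of $c+\ell$. The decompositions $u+u'=(u+a)+(u'+a)$ show that a sum of two distinct labelled nonzero cosets is labelled. Hence all points are labelled.

Finally, for $v\notin\ell$ we have $x_a=L(v)\oplus L(v+a)$ and $\mathrm C(x_a|x_{v+a})\approx n$. Thus $\mathrm C(L(v))\approx n$ and $L(v)\sim x_v$. ∎

To check that seven strings realize $F_7$, it is enough to check three things up to small errors: each has complexity at most $n$, two points of a line determine the third, and the total complexity is at least $3n$. The same holds for entropies.

**Lemma 4** (The two minimal cases). *$F_7$ and $F_7^*$ are rigid.*

*Proof.* Let $x^0$ realize $F_7$. Clone successively over the three coordinate lines, obtaining $x^1,x^2,x^3$. Each step renews one basis point, so $\mathrm C'(x^3)\approx3n$. For a small $D$, the tuple $x^3$ belongs to the enumerable set $\mathcal F$ of tuples $y$ with $\mathrm C(y_v)\le n+D$ and $\mathrm C(y_{u+v}|y_u,y_v)\le D$. We have $|\mathcal F|\le2^{3n+O(D+1)}$.

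Put $m=\mathrm C'(x^3)-c\lceil\log n\rceil$ for a large integer constant $c$. If $m<0$, then $n$ is small and there is nothing to prove. Enumerate $\mathcal F$ into a buffer. Whenever the buffer holds $2^m$ tuples, the uniform distribution on it satisfies the hypothesis of Theorem 2 with a small error.

Compose the resulting maps with a random linear map into $\{0,1\}^n$. The fibre containing a given letter has expected size at most $1+2^{D+1}$. By Markov's inequality, there are partial maps $\psi_v$ into $\{0,1\}^n$, each at most $2^{D+6}$-to-one, that make $2^{3n-O(\varepsilon+\log n)}$ buffered tuples linear. Find the best such maps by exhaustive search, and remove those tuples.

There are only $2^{O(\varepsilon+\log n)}$ rounds, so all maps found are simple. Fewer than $2^m$ tuples are never removed, and the halting oracle can list them. Hence $x^3$ is removed, and its strings are $\sim$ their labels.

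Now $x^2$ shares a line with $x^3$. Replace the strings of this line by their labels and apply Lemma 3 to $x^2$. Repeat for $x^1$ and $x^0$. This proves that $F_7$ is rigid.

Let $(x_u)_{u\ne0}$ realize $F_7^*$. Each direction $d\ne0$ occurs in three pairs $\{u,u+d\}$, and any $j$ of these pairs have rank $j+1$. The triple theorem gives $w_d$, of complexity $\approx n$, that is simple given each pair. The string $x_u$ is independent of any parallel pair not containing it, and hence of $w_d$. Therefore $x_{u+d}\preceq(x_u,w_d)$.

Let $\ell$ be a line of $F_7$ and let $\Pi$ be its four-point complement. The tuple $w_\ell$ is simple given $x_\ell$ and given $x_\Pi$. So its complexity is at most $\mathrm I(x_\ell:x_\Pi)\approx2n$, up to a small term. Two of its strings and one string of $x_\Pi$ determine $x_\Pi$, so these two strings have joint complexity $\approx2n$. All the $w_d$ and one $x_u$ determine $x$. It follows that $(w_d)$ realizes $F_7$, and so does $(w_\ell,x_\Pi)$.

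Label the $w_d$, and extend the labels to $x_\Pi$ by Lemma 3. This defines a random linear map on $\mathbb F_2^4$. For $u'\in\ell$ we have $x_{u'}\preceq(x_u,w_{u+u'})$ for every $u\in\Pi$. By (2), $x_{u'}$ is equivalent to its label as well. ∎

**Lemma 5** (Connectivity). *Let $v_e\ne0$ be spanned by the other vectors of $M$.*

*(i) If $M\setminus e$ is connected, then the spans of the sets $P\not\ni e$ with sum $v_e$ intersect in $\langle v_e\rangle$.*

*(ii) If $M/e$ is connected, then the circuits whose span avoids $v_e$ generate all cycles of $M\setminus e$.*

*Proof.* (i) Fix an independent set $P$ of this kind. A vector $w\notin\langle v_e\rangle$ in its span splits it into nonempty parts $P_1,P_2$, where $P_1$ has sum $w$. Take a circuit $Z$ of $M\setminus e$ meeting both parts.

Partition $Z\setminus P$ into minimal nonempty sets $Q_j$ whose sums lie in the span of $P$. Each $P\cup Q_j$ contains exactly one nonempty cycle $Z_j$, and $Z$ is the sum of these cycles. Some $Z_j$ meets both $P_1$ and $P_2$. Otherwise, those meeting $P_1$ would sum to a nonempty cycle properly inside $Z$.

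For this $j$, the set $P\triangle Z_j$ has sum $v_e$. The only subsets of $P\cup Q_j$ with sum $w$ are $P_1$ and $P_1\triangle Z_j$. Neither lies in $P\triangle Z_j$, so this set does not span $w$.

(ii) The coordinate functionals on the cycle space represent the dual matroid. Its deletion of $e$ is dual to $M/e$ and so is connected. Apply (i) to the dual and take annihilators. We find that the cycles avoiding $e$ are generated by cycles that avoid some set $P\not\ni e$ whose functionals sum to that of $e$.

Split such a cycle into circuits. Every cycle avoiding $P$ avoids $e$, so none of these circuits spans $v_e$. ∎

**Lemma 6** (Adding one element). *Let $M$ be 3-connected with at least eight elements. If $M\setminus e$ or $M/e$ is rigid, then so is $M$.*

*Proof.* By 3-connectivity, both $M\setminus e$ and $M/e$ are connected, and all circuits of $M$ have at least three elements. Let $x$ realize $M$.

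If $M\setminus e$ is rigid, label it by a random $L$. Lemma 5(i) and (2) give $x_e\preceq L(v_e)$, and hence $x_e\sim L(v_e)$.

Suppose that $M/e$ is rigid, and put $t=x_e$. Write $\sim_t$ for $\sim$ conditional on $t$. We obtain labels $\Lambda_f\sim_t x_f$ that are linear for $M/e$. Our task is to remove their dependence on $t$.

A *block* is a family of at least three pairs $(y_f,\Lambda_f)$ with $\Lambda_f\sim_t y_f$ and $\bigoplus\Lambda_f=0$, where $y$ realizes a circuit and is independent of $t$. Every circuit not spanning $v_e$ gives a block. A pair is *good* if $\Lambda_f=\lambda\oplus s$ with $\lambda\preceq y_f$ and $s\preceq t$.

*Step 1: if one pair of a block is good, then all are.* Let $f$ be good, with witnesses $\lambda,s$, and let $g\ne f$. Take two successive clones of $(y_f,y_g,\Lambda_f,\Lambda_g,\lambda)$ over $t$, $s$ and the other pairs. Number the original $0$ and the clones $1,2$. Let $\bar y$ be the tuple of the other $y_h$. Then $t,\bar y,y_g^0,y_g^1,y_g^2$ are independent, and
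$$\Lambda_g^i\oplus\Lambda_g^j=\lambda^i\oplus\lambda^j .$$
The left side is simple given $(y_g^i,y_g^j,t)$, and the right side is simple given $(y_g^i,y_g^j,\bar y)$. By (1) and Lemma 2, $g$ is good.

*Step 2: the labels can be chosen so that some pair is good.* Take a circuit $Z$ not spanning $v_e$, which exists by Lemma 5(ii), and fix $g\in Z$. For each other $f\in Z$ in turn, clone the pairs $f,g$ over $t$ and the rest of the current block. We get a chain of blocks in which neighbours share a pair.

The last tuple $y^*$ satisfies $\mathrm C'(y^*|t)\approx(|Z|-1)n\approx \mathrm C(y^*)$. Lemma 1 therefore gives unconditional labels $\lambda_f\sim y^*_f$ with $\bigoplus\lambda_f=0$.

Each cloning adds the same fresh random string to two labels. So all the conditional labels, old and new, are values of one linear map $\hat\Lambda$ on a larger space, and $\hat\Lambda$ is random given $t$. The vectors of the last block form a circuit. Let $a,b$ be the vectors of two of its elements $f,g$. Then $\lambda_f\sim_t\hat\Lambda(a)$ and $\lambda_g\sim_t\hat\Lambda(b)$. Rule (2), applied to $\langle a,b\rangle$ and the span of the rest of the circuit, gives $\lambda_f\oplus\lambda_g\sim_t\hat\Lambda(a+b)$.

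By Lemma 3, conditional on $t$, we can replace $\hat\Lambda$ by a pointwise equivalent linear map whose value at $a$ is $\lambda_f$. All blocks remain blocks, and the last one now has a good pair. Step 1 carries goodness back to the original circuit $Z$.

*Step 3: the labels of $M$.* By Step 1, each circuit in Lemma 5(ii) is entirely good or has no good element. Thus the good part of any cycle of $M\setminus e$ is a cycle. Since $M\setminus e$ is connected, all its elements are good. Write $\Lambda_f=\lambda_f\oplus s_f$ with $\lambda_f\preceq x_f$ and $s_f\preceq t$. As $x_f\preceq(\lambda_f,t)$ and $\mathrm C(x_f|t)\approx n$, we have $\lambda_f\sim x_f$.

For a cycle $Z$ of $M/e$, put $\sigma(Z)=\bigoplus_Z\lambda_f=\bigoplus_Zs_f$. Then $\sigma(Z)\preceq x_Z$ and $\sigma(Z)\preceq t$. If $Z$ is a circuit not spanning $v_e$, then $\sigma(Z)$ is simple by (1). By Lemma 5(ii), it is simple for every cycle of $M\setminus e$.

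Choose a basis avoiding $e$, and put $L(v_f)=\lambda_f$ on it. This $L$ is random. For any other $f\ne e$, the string $L(v_f)\oplus\lambda_f$ is simple. Finally, $L(v_e)=\sigma(P)\preceq x_e$, where $P$ is the subset of the basis with sum $v_e$. Hence $L(v_e)\sim x_e$. ∎

*Proof of Theorem 1(a).* Components can be labelled separately, and zero or repeated vectors cause no difficulty. A single string is labelled by its shortest program, cut or padded to $n$ bits.

By Tutte's theorem [19], a non-regular binary matroid has a minor $F_7$ or $F_7^*$. By Seymour's splitter theorem [17, 13], a 3-connected matroid with either minor can be reduced to a copy of that minor by deleting or contracting one element at a time, staying 3-connected throughout. Lemmas 4 and 6 complete the proof. ∎

## 4. Polarization without a group

It remains to prove Theorem 2. We start with a lemma about submodular functions.

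Let $\mathbb F_2^\infty$ be the space of finitely supported binary sequences. A real function $h$ on its finite-dimensional subspaces is *admissible* if it is submodular, invariant under permutations of coordinates, and additive on subspaces with disjoint supports. Write $h(C|B)=h(C+B)-h(B)$, with vectors standing for their spans. The value $h(v|B)$ does not increase as $B$ grows, provided $v\notin B$.

A *probe* is a pair $P=(B,v)$ with $v\notin B$. Its value is $h(P)=h(v|B)$. Using a copy $(B',v')$ on disjoint coordinates, define
$$P^+=(B+B',\,v+v'),\qquad P^-=(B+B'+\langle v+v'\rangle,\,v),$$
$$d(P)=h(P^+)-h(P)=h(P)-h(P^-)\ge0 .$$
These are formal versions of Arıkan's two transforms [2] and of entropic doubling. For disjoint copies $(B_i,v_i)$ of $P$ and a subspace $C\subseteq\mathbb F_2^m$, put
$$h_P(C)=h\Big(\big\{\textstyle\sum c_iv_i:c\in C\big\}\,\Big|\,\sum B_i\Big)-h(P)\dim C .$$
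This function is admissible. Each probe for $h_P$ gives a probe for $h$ with the same $d$. Moreover,
$$0\le h_P(C)\le m^2d(P). \tag{3}$$

For the lower bound, complete $C$ to $\mathbb F_2^m$ by coordinate vectors and use subadditivity. For the upper bound, let $x,y,z$ be nonzero vectors with disjoint supports. Submodularity for $\langle x+y,z\rangle$ and $\langle x,y+z\rangle$ gives
$$h_P(x+y+z)-h_P(x+y)\le h_P(y+z)-h_P(y).$$
Thus a vector of weight $j$ has value at most $(j-1)d(P)$, and subadditivity gives (3).

**Lemma 7** (Polarization). *For every admissible function, $\inf_P d(P)=0$.*

The minimization and inequality (4) below follow [6]. The affine symmetry of Reed–Muller codes was combined with that work in [1].

*Proof.* Let $s=e_1+e_2+e_3+e_4$ and $d=d(P)$. Then $d(P^+)=h_P(s)-d$, and
$$d(P^-)=h_P(e_1+e_3\mid e_1+e_2,e_3+e_4)+d\le h_P(e_1+e_3\mid s)+d=3d-h_P(s).$$
Hence
$$d(P^+)+d(P^-)\le2d(P). \tag{4}$$

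Suppose that the infimum is $d_*>0$. Choose probes $P_i$ with $d(P_i)\to d_*$. By (3), a subsequence of $h_{P_i}/d_*$ converges pointwise to an admissible function $g$. All probes for $g$ have $d\ge1$. The probe $(0,e_1)$ has value $0$ and $d=1$. By (4), each of its descendants under $+$ and $-$ has $d=1$. The value of a descendant is therefore its number of pluses minus its number of minuses.

Index a block of coordinates by $\mathbb F_2^{128}$. Regard the constant $\mathbf 1$ and the coordinate functions $r_1,\dots,r_{128}$ as vectors supported on this block. Let $B_j$ be the space of all functions of $r_1,\dots,r_{j-1}$. The probe $(B_j,r_j)$ is obtained by $128-j$ pluses, one minus and $j-1$ pluses, so it has value $126$. By symmetry and submodularity,
$$126=g(r_j|\mathbf 1)\ge g(r_j|\mathbf 1,r_1,\dots,r_{j-1})\ge g(r_j|B_j)=126 .$$
Invertible linear substitutions permute the coordinates of the block. Thus $g(C|\mathbf 1)=126\dim C$ for *every* space $C$ of linear functions.

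Let $Q=(\langle\mathbf 1\rangle,r_1)$. Take $128$ further disjoint copies of $Q$, with vectors $q_1,\dots,q_{128}$. For subspaces of the span of the $q_i$ and $r_i$, let $\hat g$ be $g$ conditional on all $129$ constant vectors, minus $126$ times the dimension. For $C\subseteq T=\mathbb F_2^{128}$, let $q(C),r(C),s(C)$ be the corresponding spaces of combinations of the $q_i$, the $r_i$ and the $q_i+r_i$.

We have $\hat g(r(C))=\hat g(q(T))=0$ and $\hat g(q_i+r_i)=1$. Therefore
$$\hat g(q(C))=\hat g(s(C)+r(C))\le\hat g(s(C))\le\hat g(s(T))\le128 .$$
The middle inequality is submodularity for $s(T)$ and $q(T)+r(C)$.

On the other hand, $T$ has an ordered basis whose successive conditional values are those of the $128$ seventh-generation descendants of $Q$. To construct it, pass seven times from a basis $w_1,w_2,\dots$ to the basis $w_1+w_1',w_1,w_2+w_2',w_2,\dots$ of two copies. Let $C$ be spanned by the basis vectors with positive conditional $\hat g$-value. Omitting conditions can only increase these values, so
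$$\hat g(q(C))\ge1\cdot7+7\cdot5+21\cdot3+35\cdot1=140 .$$
This is a contradiction. ∎

## 5. The Fano plane for Shannon entropy

A *$k$-array* is a family of finite-valued random variables $(X_v)_{v\in\mathbb F_2^k}$, with $X_0$ constant, together with finite-valued side information $\Theta$ and a real parameter $n$. We write $H(S)$ for $H(X_S|\Theta)$, and similarly for other information quantities. The *local defects* and the *global defect* are
$$E_s=\max_{\mathrm{rk}\,S\le s}|H(S)-n\,\mathrm{rk}\,S|,\qquad \delta=k^{-2}\max_{S\text{ a basis}}\big(kn-H(S)\big)^+ .$$
We have $H(u+v|u,v)\le2E_2$. Generating spans by additions, and extending independent sets to bases, gives $E_k=O_k(E_2+\delta)$.

We will alternate two operations. One reduces $\delta$ at the expense of the local defects, and the other does the opposite. Together they reduce both. We often use the following inequality and its conditional form:
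$$H(W)\le I(O;O')+H(W|O)+H(W|O'). \tag{5}$$

We first need a version of the triple theorem whose error tends to zero. Its proof uses the exponential race of Li and Anantharam [10].

**Lemma 8** (The core of a triple). *Suppose that the three conditional mutual informations of $O,O',O''$ are at most $\kappa$. After adding independent randomness to $\Theta$, we can find $W$ with*
$$H(W)\ge I(O;O')-\kappa,\qquad H(W|O)+H(W|O')=O(\kappa+\kappa^{1/4}).$$

*Proof.* Suppress the original $\Theta$ from the notation. Let $p$ and $q$ be the laws of $O''$ given $(O,O')$ and given $O$. Let $R=(\xi_w)$ be independent exponential variables of mean one, and let $W$ minimize $\xi_w/p(w)$. Then $(O,O',W)$ has the law of $(O,O',O'')$. Hence $H(W|R)\ge I(W;O,O')\ge I(O;O')-\kappa$.

Let $J$ count the letters preceding $W$ in the order of $\xi_w/q(w)$. Then $O,R,J$ determine $W$. Given $O,O'$ and $W=w$, the minimum $\tau=\xi_w/p(w)$ and the other differences $\xi_{w'}-\tau p(w')$ are independent exponentials of mean one. Put $\rho=p(w)/q(w)$, and let $\|\cdot\|$ denote total variation distance. The conditional mean of $J$ is at most
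$$\sum_{w'}\big(\rho q(w')-p(w')\big)^+\le(\rho-1)^++\|p-q\| .$$
Also $\mathbb E\log^+\rho\le\kappa+O(\mathbb E\|p-q\|)$. By Jensen's and Pinsker's inequalities, $\lambda=\mathbb E\log(1+J)=O(\kappa+\sqrt\kappa)$.

Since $\Pr[J\ge1]\le\lambda$, coding positive values with weights $1/(j(j+1))$ gives $H(J)\le2\sqrt\lambda+2\lambda$. The argument for $O'$ is the same. Only finitely many comparisons were used, so $R$ may be replaced by their finite record. ∎

The next lemma uses copying and the intersection of three lines, as in [20].

**Lemma 9** (Doubling the dimension). *For $k\ge3$, every $k$-array extends to a $(2k-2)$-array, after adding independent randomness to $\Theta$. The new defects satisfy $E'_s=O_s(E_{s+2}+1)$ for $s\ge2$. If $k\ge8$, then also*
$$\delta'\le\tfrac23\delta+O\big((E_4+1)/\log k\big).$$

*Proof.* Write the new space as $A+B$, where $A$ is the old space, $B$ is a copy, and $C=A\cap B$ has dimension two. Let $X_B$ be a conditionally independent copy of $X_A$ over $(X_C,\Theta)$. Call the points of $A\cup B$ *old*. In this proof, $\approx$ and $\lesssim$ allow errors $O_s(E_{s+2}+1)$.

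Let $C\subseteq A'\subseteq A$ and $C\subseteq B'\subseteq B$ be subspaces of dimension at most $s+2$. Then $H(A'\cup B')\approx n\dim(A'+B')$. We claim that
$$H(S)\approx n\,\mathrm{rk}\,S\qquad\text{for all }S\subseteq A'\cup B'. \tag{6}$$
The upper bound is submodularity for the spans of $S\cap A'$ and $S\cap B'$. For the lower bound, add the least number of points of $A'\cup B'$ needed to make $S$ span $A'+B'$. The intersections of the two spans with $C$ then generate $C$. So $S$ nearly determines $X_C$, and then all of $X_{A'\cup B'}$. This proves (6).

A new point $v=a+b$ has four decompositions $\{a+c,b+c\}$ with $c\in C$. Any $j\le3$ of them have rank $j+1$. Define $X_v$ by applying Lemma 8 to three of them. By (5), $H(v)\approx n$, and each of the four decompositions nearly determines $X_v$. Thus every set in (6) nearly determines all points of its span.

Distinct nonzero points $u,v$ are nearly independent. If both are old, use (6). If $v$ is new, let $S_1$ be $\{u\}$ or a decomposition of $u$, according as $u$ is old or new. Some decomposition $S_2$ of $v$ avoids $S_1$. The two spans meet only in zero, so $I(u;v)\lesssim I(S_1;S_2)\approx0$.

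Every line has entropy $\lesssim2n$. This is clear if it has two old points. Otherwise we apply (5) to two sets of old points whose spans meet exactly in the line.

- Suppose it has one old point $w$ and a new point $a+b$. Use $\{a,b,w\}$ and $\{a+c,b+c,w\}$, where $c\in C\setminus\langle a,b,w\rangle$.
- Suppose all its points are new, two of them being $a+b$ and $a'+b'$. Use $\{a,b,a',b'\}$ and $\{a+c,b+c,a'+c',b'+c'\}$, where $c,c'$ is a basis of $C$. These sets have rank four, and their union has rank six.

It follows that $H(u+v|u,v)\approx0$ everywhere. Any set of rank at most $s$ lies in some $A'+B'$. Generating its span gives the required upper bound on its entropy. Extending it to span $A'+B'$ gives the lower bound.

Finally, take bases of $A$ and $B$ that share a basis of $C$. Their union has entropy at least $(2k-2)n-2k^2\delta-O(E_2)$. By [14], any other basis is obtained from it by $O(k^2/\log k)$ additions of one basis vector to another. Each addition changes the entropy by $O(E_4+1)$. Since $2k^2\le\frac23(2k-2)^2$ for $k\ge8$, the bound on $\delta'$ follows. ∎

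To reduce the local defects, we observe each point through a probe. Fix a probe $(B,v)$ in $\mathbb F_2^m$ and a subspace $Z$ of the index space.

**Definition 2.** An *observation* of a nonzero coset $x$ of $Z$ is a linear map $\iota$ from $\mathbb F_2^m$ to the index space, with $\iota(B)\subseteq Z$ and $\iota(v)\in x$. Its value is $O=(X_{\iota e_1},\dots,X_{\iota e_m})$. Observations of $x_1,\dots,x_j$ are *generic* if their combined map on $\mathbb F_2^{mj}$ is injective and the preimage of $Z$ is exactly
$$C=\sum B_i+\Big\{\sum c_iv_i:\ \sum c_ix_i=0\Big\}. \tag{7}$$
The cosets may repeat. A subfamily of a generic family is generic.

For $F>0$, call an array *$(N,F)$-tame* if its dimension is at least $N$, its entropies are invariant under invertible linear maps, $H(u+v|u,v)\le F$, and $\big|H(S)-n|S|\big|\le F/N$ for independent sets with $|S|\le N$.

**Lemma 10** (Accurate observations). *For every $\kappa>0$ there is $N$ such that every $(N,F)$-tame array admits integers $m,z\le N$ with $z\ge m/\kappa$, a probe in $\mathbb F_2^m$, and reals $\alpha,n'$ with $|n'-n|\le m^2F$, for which the following hold whenever $\dim Z=z$.*

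*(i) If $S$ is independent modulo $Z$ and $|S|\le26$, then $H(S|Z)\ge n|S|-F$.*

*(ii) Any $j\le2^{28}$ generic observations satisfy*
$$\big|H(O_1,\dots,O_j|Z)-j\alpha-n'\,\mathrm{rk}(x_1,\dots,x_j)\big|\le\kappa F .$$

*Proof.* Suppose that there are counterexamples with $N\to\infty$. Along a subsequence, $(H(S)-n\,\mathrm{rk}\,S)/F$ converges for every finite $S\subset\mathbb F_2^\infty$. The limit $\varphi$ is linearly invariant and nonnegative, and it vanishes on independent sets. The function $\bar H=(\mathrm{rk},\varphi)$ is monotone and submodular in the lexicographic order on $\mathbb R^2$.

If $v\notin\mathrm{span}\,T$, then $\varphi(v|T)=0$. Indeed, it is at most $\varphi(v)=0$. For points $v_1,\dots,v_j$ independent modulo $T$, we also have
$$0\le\varphi(T\cup\{v_1,\dots,v_j\})\le\varphi(T)+j\varphi(v|T),$$
and $j$ is arbitrary. In particular, $\varphi$ is monotone.

We now condition on infinite subspaces, as in the theory of exchangeable arrays [9]. For an infinite-dimensional $U$, define $\bar H(S|U)$ as the limit over finite-dimensional subspaces increasing to $U$. The rank part stabilizes, after which the other part decreases and stays nonnegative. By invariance, the limit depends only on $S$ and $U\cap\mathrm{span}\,S$.

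Let $Y=\{e_1,\dots,e_m\}$, and let $U$ be infinite-dimensional with $U\cap\mathbb F_2^m=0$. For a subspace $C\subseteq\mathbb F_2^m$, put $h(C)=\varphi(Y|C+U)$. This does not depend on $m$ or $U$, and it is invariant under permutations. Also $0\le h(C)\le m^2$: choose in $Y$ a basis modulo $C$, and recover each other point by at most $m$ additions.

To prove submodularity, put $U_0=(A\cap B)+U$ and $U_1=B+U$. For a finite $T\subset A+U$, both spaces meet $\mathrm{span}\,T$ in the same subspace. So $\bar H(T|U_0)=\bar H(T|U_1)$. The chain rule gives
$$\bar H(Y|U_0)-\bar H(Y|U_1)\le\bar H(Y|T,U_0)-\bar H(Y|T,U_1)\le\bar H(Y|T)-\bar H(Y|A+B+U).$$
Let $T$ increase to $A+U$. The rank parts at the two ends agree, and we get $h(A\cap B)-h(B)\le h(A)-h(A+B)$.

To prove additivity, let $C,C'$ be supported on disjoint coordinate sets $Y,Y'$, and put $U'=C+C'+U$. The value $\bar H(Y'|Y,U')$ lies between $\bar H(Y'|U'+\mathrm{span}\,Y)$ and $\bar H(Y'|U')$, which are equal. Thus $h$ is admissible.

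By Lemma 7, there is a probe $P=(B,v)$ in some $\mathbb F_2^m$ with $2^{56}d(P)\le\kappa/2$. Consider $j$ generic observations of cosets of rank $\rho$. By (3), the space (7) satisfies
$$\dim C=j\dim B+j-\rho,\qquad |h(C)-jh(B)-(j-\rho)h(P)|\le\kappa/2 .$$
There are finitely many such configurations up to isomorphism. Choose $z$ large, and then $N$ large in the subsequence. For all these configurations, $H(O_1,\dots,O_j|Z)$ is then within $\kappa F/2$ of $n(mj-\dim C)+Fh(C)$.

This gives (ii) with $n'=n-Fh(P)$. Part (i) holds for large $N$ because $\varphi(S|Z)=0$. So these arrays were not counterexamples. ∎

We must record how far each operation moves the original variables. Say that an array $(X,\Theta)$ *leads to* $(X',\Theta')$ *at cost* $D$ if their restrictions to the standard plane $F_7$ can be coupled with a variable $\Xi$, determining both $\Theta$ and $\Theta'$, so that
$$I(X;\Xi|\Theta)+\sum_{v\in F_7}\big[H(X_v|X'_v,\Xi)+H(X'_v|X_v,\Xi)\big]\le D. \tag{8}$$
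Costs add under composition. Indeed, glue two couplings conditionally independently over $(X',\Theta')$, and use $I(X;\Xi'|\Xi)\le I(X';\Xi'|\Theta')$. Lemma 9 has cost zero.

**Lemma 11** (Reducing the local defects). *For every $\eta>0$ there is $K$ such that, for $t\ge K$ and $k\ge8t$, every $k$-array leads at cost $O_{k,\eta}(E_2+\delta+1)$ to a $t$-array with*
$$E'_{26}\le\eta(E_2+1)+K\delta,\qquad \delta'\le50\delta+K(E_2+1)/t .$$

*Proof.* *Symmetrization.* Replace $X_v$ by $X_{Tv}$, where $T$ is a uniformly random invertible matrix added to $\Theta$. The entropies become invariant, and the defects do not increase.

The cost is $O(E_6)=O_k(E_2+\delta)$. To see this, take embeddings $P,P'$ of $\mathbb F_2^3$ with independent images. We pass between the two planes at cost $O(E_6)$ by putting all $X_{Pv+P'v}$ into $\Xi$. Any two embeddings are independent of a common third one. Compose the two moves and average over $T$.

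*Conditioning on a random number of points* (the pinning method of [12]). Let $a_j=H(e_{j+1}|e_1,\dots,e_j)$. This sequence is non-increasing, and $\sum_{j<k}(a_0-a_j)\le k^2\delta+kE_2$. Hence $a_0-a_j\le4(k\delta+E_2)$ for $j\le3k/4$.

Choose $p$ uniformly in $\{0,\dots,\lfloor k/2\rfloor-1\}$. Add $p$ and the variables at the last $p$ basis vectors to $\Theta$. Keep only the first $2t$ coordinates. The new increments are $\mathbb E\,a_{p+j}$. By telescoping, consecutive increments differ by at most $\delta_1=12(\delta+E_2/k)$. With $n_1=\mathbb E\,a_p$, every independent set $S$ of size $j$ now satisfies
$$jn_1-j^2\delta_1\le H(S)\le jn_1. \tag{9}$$

*Extraction.* Choose a small $\kappa$, take $N$ from Lemma 10, and put $F=2E_2+1+N^3\delta_1$. For large $K$ we have $t\ge N$ and $F\le3(E_2+1)+12N^3\delta$. The array is $(N,F)$-tame with parameter $n_1$. Apply Lemma 10, and work in a subspace $\mathbb F_2^t\oplus Z$.

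Independent uniform observations of any $j$ nonzero cosets fail to be generic with probability at most $2^{mj+1-z}$. Indeed, their $Z$-components form a uniform linear map. Their $\mathbb F_2^t$-component is uniform at each vector outside $\sum(B_i+\langle v_i\rangle)$. A union bound applies to both requirements.

For each nonzero $x\in\mathbb F_2^t$, independently choose a uniform generic triple of observations $O_x,O'_x,O''_x$. Add these choices and $X_Z$ to $\Theta$. By Lemma 10(ii), the conditional mutual informations of the triple are at most $4\kappa F$, and $|I(O_x;O'_x)-n'|\le3\kappa F$. Put $\beta=\kappa^{1/4}F$. Lemma 8 gives $W_x$ with
$$H(W_x)\ge n'-O(\beta),\qquad H(W_x|O_x)+H(W_x|O'_x)=O(\beta).$$
The new array is $(W_x)$, with parameter $n'$.

*The defects.* Fix the choices of observations. Given $X_Z$, each observation of $x$ determines $X_x$ up to entropy $mF$. So (5) gives $H(X_x,W_x)\le n_1+O(m^2F)$. Together with Lemma 10(i), this yields
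$$H(X_x|W_x)+H(W_x|X_x)=O(m^2F). \tag{10}$$

Let $S$ be a set of nonzero points of rank at most $26$. If all its observations are jointly generic, then (5) gives
$$H(W_S)\le I(O_S;O'_S)+O(\beta)=n'\,\mathrm{rk}\,S+O(\beta).$$
For a basis $S_0\subseteq S$ of its span, Lemma 10(ii) gives $\sum_{x\in S_0}H(O_x)-H(O_{S_0})=O(\beta)$. The same then holds for the $W_x$, and this gives the matching lower bound.

If the observations are not jointly generic, the error is still $O(m^2F)$, by (10) and Lemma 10(i). Conditioning on the separate triples being generic did not increase the probability of this event. Averaging over the choices, we obtain
$$E'_{26}=O\big(\kappa^{1/4}+m^2\,2^{2^{28}m-m/\kappa}\big)F\le\eta F/3$$
for sufficiently small $\kappa$, uniformly in $m$.

For a basis $S$ of $\mathbb F_2^t$, (9) gives $H(X_S|X_Z)\ge tn_1-4t^2\delta_1-2^zF$. By (10), $\delta'\le4\delta_1+O_N(F/t)$. Both stated bounds follow for large $K$.

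For the cost after symmetrization, take $\Xi$ to be the final side information. Use (10), Lemma 10(i), and $n_1\ge n-O_k(E_2+\delta)$. ∎

The last lemma treats defects close to zero. It is a weighted version, with several alphabets, of the self-correction of almost associative operations. Compare Levi's theorem as described in [7].

**Lemma 12** (The nearly exact case). *There is $\gamma>0$ with the following property. Suppose that $(X_v)_{v\in F_7}$ satisfies*
$$H(X_{u+v}|X_u,X_v)\le\gamma,\qquad H(X_u)+H(X_v)+H(X_w)-H(X_u,X_v,X_w)\le\gamma$$
*for every basis $u,v,w$. Then injective maps into a vector space over $\mathbb F_2$ make the tuple linear with probability at least $0.99$.*

*Proof.* Let $o(1)$ refer to $\gamma\to0$, and let "almost always" mean with probability $1-o(1)$. Take the alphabets $\Omega_v$ disjoint, each with its marginal law. For $x\in\Omega_u$ and $y\in\Omega_v$ with $u\ne v$, let $x+y=y+x$ be the most likely value of $X_{u+v}$ given these two values.

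By Pinsker's inequality, every basis has a nearly product law. Take independent letters $x,y,z$ from the alphabets of a basis. Then $(x,x+y)$ has nearly the product of the marginal laws. Almost always, $(x+y)+y=x$ and $(x+y)+z=x+(y+z)$.

Fix a line $\ell$, and let $(\Omega,\mu)$ be the uniform mixture of the four alphabets outside it. A letter $x$ on $\ell$ acts on $\Omega$ by $T_x\omega=x+\omega$. For letters from different alphabets, $T_xT_y\omega=T_{x+y}\omega=T_yT_x\omega$ almost always. Commutation for letters from the same alphabet follows by writing $y$ as a sum of letters from the other two.

Define a random map $g$ by choosing one of the three alphabets on $\ell$ uniformly and taking independent letters $x,x'$ from it. Put $g=T_x$ with probability $3/4$, and $g=T_xT_{x'}$ otherwise. Then:

- $\mathbb E\|g_*\mu-\mu\|=o(1)$;
- the law of $(\omega,g\omega)$ is $o(1)$-close to $\mu\times\mu$;
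- almost always $gg\omega=\omega$ and $gg'\omega=g'g\omega$, where $g'$ is an independent copy.

For maps $f,f':\Omega\to\Omega$, put $\rho(f,f')=\mu\{f\ne f'\}$. The *error* of $f$ is $\|f_*\mu-\mu\|+\Pr[fg\omega\ne gf\omega]$. The error of a composition is at most twice the sum of the errors.

Let $\alpha=10^{-4}$. If $f,f'$ have errors at most $\alpha$, their agreement set is nearly invariant under $g$. Thus $\rho(1-\rho)\le2\alpha+o(1)$, and either $\rho\le3\alpha$ or $\rho\ge1-3\alpha$. So $\rho<1/2$ is an equivalence relation on these maps. Let $G$ be the set of classes.

Given such an $f$, couple two copies $g_1,g_2$ of $g$, each independent of $\omega$, so that $fg_1\omega=g_2\omega$ with probability at least $1-\alpha-o(1)$. For a fresh $g$, commutation gives $fg_1(g\omega)=g_2(g\omega)$ with probability at least $1-2\alpha-o(1)$. The point $g\omega$ is nearly a fresh sample from $\mu$. We can therefore fix $g_1,g_2$, with errors $o(1)$ and $\rho(g_i^2,\mathrm{id})=o(1)$, such that
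$$\rho(fg_1,g_2)+\rho(fg_1,g_1f)\le4\alpha .$$
So the class of $f$ has the representative $g_2g_1$, of error $o(1)$. Composition of such representatives respects the equivalence and makes $G$ a monoid. Also $[f]=[g_2][g_1]$ commutes with $[g_1]$, and $[g_i]^2=1$. Hence $[f]^2=1$, and $G$ is a vector space over $\mathbb F_2$.

Take a point $\omega_0$ for which the law of $g\omega_0$ is $0.1$-close to $\mu$. Call a map $f$ of error at most $\alpha$ *regular* if, with probability at least $0.9$ over $g$, both $fg\omega_0=gf\omega_0$ and $ggf\omega_0=f\omega_0$. For regular maps, $f\omega_0=f'\omega_0$ implies $\rho(f,f')\le0.3$. Conversely, $[f]=[f']$ implies $gf\omega_0=gf'\omega_0$ for some $g$ that can be cancelled. Thus $\phi(f\omega_0)=[f]$ defines an injective partial map $\Omega\to G$.

On $\ell$, put $\phi(x)=[T_x]$. Within each alphabet, this is injective on the letters with $(x+\omega)+\omega=x$ for $90\%$ of $\omega$.

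For a random $\omega_0$, both $g$ and $T_xg$ are almost always regular. So for some $\omega_0$ we have $\phi(x+\omega)=\phi(x)+\phi(\omega)$ almost always. This gives the equations for the six lines other than $\ell$. The equation for $\ell$ is a sum of three of them. Finally, enlarge $G$ to extend all partial maps injectively. ∎

*Proof of Theorem 2.* Fix a sufficiently small absolute constant $\zeta>0$. We will choose constants $\eta$ and $t$, with $K=K(\eta)$ as in Lemma 11. Lemma 9 extends the given variables to a $t$-array with $E_{26}+\delta=O(\varepsilon+1)$.

One *round* applies Lemma 9 twelve times and then returns to dimension $t$ by Lemma 11. Write $E=E_{26}$. Since $(2/3)^{12}<1/100$, the defects after the twelve doublings satisfy
$$E_2^*+1\le c_0(E+1),\qquad\delta^*\le\delta/100+c_0(E+1)/\log t$$
with an absolute constant $c_0$. For $\Psi=E+K\delta$, the whole round gives
$$\Psi'\le0.51K\delta+c_0\Big(\eta+\frac{51K}{\log t}+\frac{K^2}{t}\Big)(E+1).$$
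Choose $\eta$ small and then $t$ large, so that $\Psi'\le0.51\Psi+\zeta$. Then $\Psi$ decreases geometrically until it is below $10\zeta$. Each round costs $O(\Psi+1)$. Thus the original variables $X$ lead, at some cost $D=O(\varepsilon+1)$ with $D\ge1$, to an array $X'$ with $E_3\le10\zeta$.

For small $\zeta$, Markov's inequality shows that Lemma 12 applies conditionally on $\Theta'$ with probability at least $0.99$. So injective maps depending on $\Theta'$ make $X'$ linear with probability at least $0.98$.

Choose a value of $\Xi$ for which this probability is at least $0.9$ and the conditional version of the left side of (8) is at most $2D$. Let $Q$ be the conditional law and $P$ the original law of $X$. The first term of (8) has become the relative entropy of $Q_X$ with respect to $P$. With $Q$-probability at least $0.7$, all of the following hold:

- the labelled tuple $X'$ is linear;
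- $Q(X'_v|X_v)\ge2^{-20D}$ and $Q(X_v|X'_v)\ge2^{-20D}$ for all $v$;
- $Q(X)\le2^{30D}P(X)$.

For each $v$, the second condition defines a bipartite graph of degree at most $2^{20D}$. By König's theorem, it splits into at most $2^{20D}$ matchings. Some choice of seven matchings retains $Q$-probability at least $0.7\cdot2^{-140D}$, and hence $P$-probability at least $0.7\cdot2^{-170D}$. Compose these matchings with the labels of $X'$, and extend them injectively. ∎

## 6. Discussion

Theorem 1 leaves no intermediate behaviour among binary matroids. A profile known with logarithmic precision either determines the tuple with logarithmic precision or allows tuples at distance $\Omega(n)$ from every linear one. Among 3-connected matroids with at least four elements, the boundary is exactly the one between non-regular and regular matroids.

The constants in part (a) come from two compactness arguments. Our proof gives no useful numerical bound on them.

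The classification covers only tuples in which each string corresponds to one vector over $\mathbb F_2$. The triple theorem is a rigidity statement of a different kind, in which each string corresponds to a subspace. A criterion for arbitrary families of subspaces would contain both results. We leave open this question and its analogue over other fields.
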